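\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\title{A Short Convergence Proof for\\ Accelerated Variance Reduced Stochastic ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated variance reduced stochastic ADMM (ASVRG-ADMM) of Liu, Shang and Cheng has error $\mathcal{O}(1/T^{2}+1/(mT))$ on general convex problems after $T$ epochs of $m$ steps, and it converges linearly on strongly convex problems. The original analysis uses nine lemmas. We derive both results, for the same algorithms, from a change of variables and two short inequalities. Once the saddle point is moved to the origin, comparing each ADMM subproblem with the origin gives a one-step estimate in which no multiplier cross terms appear. The constraint violation needs no optimization argument, because the multiplier update gives an exact formula for it. The proof is self-contained. It recovers the original linear rate, improves the constants for general convex problems, and bounds the constraint violation on every sample path.
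\end{abstract}

\section{Introduction}
This paper concerns the linearly constrained convex problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^{d_1},\,y\in\mathbb{R}^{d_2}} f(x)+h(y)\quad\text{s.t.}\quad Ax+By=c,
\end{equation}
where $f=\frac1n\sum_{i=1}^n f_i$ is an average of smooth convex losses and $h$ is a convex regularizer. With $B=-I$ and $c=0$ it becomes $\min_x f(x)+h(Ax)$, which covers the generalized Lasso and graph-guided models. For large $n$, a common solver is the alternating direction method of multipliers (ADMM) with sampled gradients.

\citet{liu17} added a momentum term to the SVRG-ADMM of \citet{zheng16} and called the result ASVRG-ADMM. Their main result, Theorem~2 of that paper, bounds the expected optimality gap and constraint violation by $\mathcal{O}(1/T^2+1/(mT))$, which is $\mathcal{O}(1/T^2)$ while $T=\mathcal{O}(m)$. Their Theorem~1 gives a linear rate under strong convexity. Much of the length of their proof comes from the multiplier. Inner products with it are carried through separate epoch estimates for $f$ and $h$ and are cancelled later by further lemmas. A second, free dual variable is then introduced to extract the constraint violation.

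We show that neither device is needed (see Table~\ref{tab}). Our contributions are as follows.
\begin{itemize}
\item We reduce the analysis of an epoch to one deterministic inequality for the ADMM step and one stochastic inequality for the gradient step. The left side of the first contains exactly the error term of the second.
\item We write the constraint residual as a decaying multiple of the initial residual plus a scaled difference between the last multiplier and an average of the earlier ones. This replaces the maximization over a dual variable.
\item We deduce both theorems of \citet{liu17} for general $A$, $B$, $c$ and all mini-batch sizes, with equal or smaller constants. We use only textbook facts: first-order optimality, the quadratic upper bound for smooth functions, and the inequalities of Jensen and Young.
\end{itemize}

\begin{table}[t]
\centering
\small
\caption{The two analyses of ASVRG-ADMM.}\label{tab}
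\medskip
\begin{tabular}{lcc}
\hline
 & \citet{liu17} & This paper\\
\hline
Lemmas & 9 & 2, and a change of variables\\
Lemmas quoted from \citet{zheng16} & 5 & 0\\
Multiplier cross terms in the epoch estimate & yes & no\\
Free dual variable & yes & no\\
Bound on the constraint violation & in expectation & on every sample path\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
The usual route to a rate for ADMM writes the optimality conditions of the subproblems as variational inequalities and converts the resulting inner products into differences of squares \citep{he12}. This route was followed for stochastic ADMM \citep{ouyang13}, for accelerated batch ADMM \citep{ouyang15}, and for SVRG-ADMM \citep{zheng16}, which uses the gradient estimator of \citet{johnson13}. \citet{liu17} build directly on the last of these. \citet{zhang16} obtain a rate of the same form for a different accelerated method, also with a free dual variable. A journal account of ASVRG-ADMM appeared as \citet{liu21}. Its text was not available to us, so our comparisons refer to the arXiv version of \citet{liu17}, which is the simplest earlier proof that we know.

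The individual tools below are known, and our contribution is the short route through them. Working relative to a fixed point is routine in control-theoretic analyses \citep{lessard16}. Comparing a subproblem's minimum with its value at another point is the three-point property of \citet{chen93}. Our energy is the classical Lyapunov function of ADMM \citep{boyd11,he12}. Lemma~\ref{lem:grad} condenses the momentum argument of \citet{tseng10} and the variance bound of \citet{allenzhu17} and \citet{hien16}, with the mini-batch factor of \citet{konecny16}. The same combination is used by \citet{liu17} and, without constraints, by \citet{zhou18}. Summation by parts against increasing weights appears in \citet[Lemma~2.4]{ouyang15}. Finally, \citet{nedic09} read feasibility off the multipliers in dual subgradient methods, and \citet{li19} and \citet{fang17} do so for other accelerated ADMM schemes, whose penalty parameter grows.

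\section{Accelerated Variance Reduced Stochastic ADMM}
We recall the method and its assumptions. Every $f_i$ is convex and $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz. The function $h$ is proper and convex. Problem \eqref{eq:problem} has a KKT point $(x^*,y^*,\lambda^*)$: for the penalty parameter $\beta>0$ and some $h'(y^*)\in\partial h(y^*)$,
\begin{equation}\label{eq:kkt}
\nabla f(x^*)+\beta A^\top\lambda^*=0,\qquad h'(y^*)+\beta B^\top\lambda^*=0,\qquad Ax^*+By^*=c.
\end{equation}
For a mini-batch size $1\le b\le n$, put $\delta(b)=\frac{n-b}{b(n-1)}$, with $\delta(n)=0$. The step size is $\eta=1/(L\alpha)$, where $\alpha>1+\delta(b)$. We write $\|z\|_G^2=z^\top Gz$, and $\|\cdot\|_2$ is the spectral norm.

Epoch $s\geq1$ uses a deterministic weight $\theta=\theta_{s-1}$ and a deterministic symmetric matrix $G_s$ with
\begin{equation}\label{eq:param}
0<\theta\le 1-\frac{\delta(b)}{\alpha-1},\qquad G_s\succeq I .
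\end{equation}
It starts from $\tx^{s-1},\ty^{s-1},z^s_0,\lambda^s_0$ and $x_0^s=(1-\theta)\tx^{s-1}+\theta z^s_0$. For $k=1,\dots,m$, it draws a uniform $b$-element subset $I_k$ of $\{1,\dots,n\}$, independently of the past, and sets
\begin{align}
g^s_k&=\frac1b\sum_{i\in I_k}\big(\nabla f_i(x^s_{k-1})-\nabla f_i(\tx^{s-1})\big)+\nabla f(\tx^{s-1}),\label{eq:g}\\
y^s_k&\in\argmin_y\ h(y)+\frac\beta2\|Az^s_{k-1}+By-c+\lambda^s_{k-1}\|^2,\label{eq:y}\\
z^s_k&=\argmin_z\ \ip{g^s_k}{z}+\frac{\theta}{2\eta}\|z-z^s_{k-1}\|^2_{G_s}+\frac\beta2\|Az+By^s_k-c+\lambda^s_{k-1}\|^2,\label{eq:z}\\
x^s_k&=(1-\theta)\tx^{s-1}+\theta z^s_k,\qquad
\lambda^s_k=\lambda^s_{k-1}+Az^s_k+By^s_k-c.\label{eq:xl}
\end{align}
Its output is
\begin{equation}\label{eq:out}
\tx^s=\frac1m\sum_{k=1}^m x^s_k=(1-\theta)\tx^{s-1}+\frac\theta m\sum_{k=1}^m z^s_k,\qquad
\ty^s=(1-\theta)\ty^{s-1}+\frac\theta m\sum_{k=1}^m y^s_k .
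\end{equation}
As usual, $h(\ty^0)$ is finite, and a minimizer in \eqref{eq:y} exists and is selected by a fixed rule. All expectations below are then finite sums. The choice
\begin{equation}\label{eq:G}
G_s=\gamma I-\frac{\eta\beta}{\theta_{s-1}}A^\top A,\qquad \gamma\ge\gamma_{\min}=1+\frac{\eta\beta\|A^\top A\|_2}{\theta_{s-1}},
\end{equation}
turns \eqref{eq:z} into the explicit update in Algorithms 1 and 2 of \citet{liu17}. Those two algorithms link the epochs in different ways.

\subsection{The Strongly Convex Case}
Algorithm 1 keeps $\theta_{s-1}=\theta$ and $G_s=G$ constant. With $\dagger$ denoting the pseudo-inverse, it restarts each epoch from
\begin{equation}\label{eq:restart}
z^s_0=\tx^{s-1},\qquad \lambda^s_0=-\tfrac1\beta(A^\top)^\dagger\nabla f(\tx^{s-1}).
\end{equation}
For this algorithm only, $A$ is assumed to have full row rank.

\subsection{The Non-Strongly Convex Case}
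Algorithm 2 begins with $\tz^0=\tx^0$ and any $\tl^0$. It sets $(z^s_0,\lambda^s_0)=(\tz^{s-1},\tl^{s-1})$ and $(\tz^s,\tl^s)=(z^s_m,\lambda^s_m)$. Its weights are the positive solutions of
\begin{equation}\label{eq:theta}
\theta_0=1-\frac{\delta(b)}{\alpha-1},\qquad \frac{1-\theta_s}{\theta_s^2}=\frac1{\theta_{s-1}^2}.
\end{equation}
They decrease, so they satisfy \eqref{eq:param}. \citet{liu17} write a single matrix $G$, although \eqref{eq:G} depends on $s$. We allow any sequence with
\begin{equation}\label{eq:Gcond}
G_{s+1}-G_s\preceq\eta\beta\Big(\frac1{\theta_s}-\frac1{\theta_{s-1}}\Big)\big(\|A^\top A\|_2I-A^\top A\big).
\end{equation}
The right side is positive semidefinite. Hence \eqref{eq:Gcond} covers a constant $G$, and also \eqref{eq:G} with one $\gamma$ that is admissible in all $T$ epochs. It holds with equality if $\gamma=\gamma_{\min}$ in each epoch.

\section{Convergence Analysis}
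Progress is measured, as in \citet{zheng16} and \citet{liu17}, by
\[
P(x,y)=f(x)-f(x^*)-\ip{\nabla f(x^*)}{x-x^*}+h(y)-h(y^*)-\ip{h'(y^*)}{y-y^*}
\]
and by the constraint residual. We abbreviate $P_s=P(\tx^s,\ty^s)$ and $r_s=A\tx^s+B\ty^s-c$. The first step removes the KKT point from every formula.

\begin{property}\label{prop:center}
Translate $(x^*,y^*,\lambda^*)$ to the origin, and subtract from $f$ and $h$ their tangents at $x^*$ and $y^*$. This preserves both algorithms, the quantities $P_s$ and $r_s$, and all smoothness and convexity constants. Hence we may assume that
\begin{equation}\label{eq:center}
(x^*,y^*,\lambda^*)=0,\quad c=0,\quad f\ge f(0)=0,\quad h\ge h(0)=0,\quad P(x,y)=f(x)+h(y).
\end{equation}
\end{property}

Assume \eqref{eq:center}. Let $H_s$ be the Hessian of the objective in \eqref{eq:z}, and define the energy $V_s$ by
\[
H_s=\frac{\theta_{s-1}}{\eta}G_s+\beta A^\top A,\qquad V_s(z,\lambda)=\frac12\|z\|^2_{H_s}+\frac\beta2\|\lambda\|^2 .
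\]
The next two lemmas concern step $k$ of epoch $s$. In them, $x,z,\lambda$ are the iterates with index $k-1$, and $x^+,y^+,z^+,\lambda^+$ are those with index $k$. Also $g=g^s_k$, $\tx=\tx^{s-1}$ and $\theta=\theta_{s-1}$, and $\E_k$ is the expectation over $I_k$ given the past.

\begin{lemma}[ADMM step]\label{lem:admm}
For every value of $g$,
\[
h(y^+)+\ip{g}{z^+}+\frac{\theta}{2\eta}\|z^+-z\|^2\le V_s(z,\lambda)-V_s(z^+,\lambda^+).
\]
\end{lemma}

\begin{lemma}[Gradient step]\label{lem:grad}
However $z^+$ depends on $I_k$,
\[
\E_k f(x^+)\le(1-\theta)f(\tx)+\theta\,\E_k\Big[\ip{g}{z^+}+\frac{\theta}{2\eta}\|z^+-z\|^2\Big].
\]
\end{lemma}

Together the lemmas give
\[
\E_k\big[f(x^+)+\theta h(y^+)\big]\le(1-\theta)f(\tx)+\theta\,\E_k\big[V_s(z,\lambda)-V_s(z^+,\lambda^+)\big].
\]
By \eqref{eq:out} and Jensen's inequality, $P_s\le(1-\theta)h(\ty^{s-1})+\frac1m\sum_{k=1}^m[f(x^s_k)+\theta h(y^s_k)]$. Averaging over $k$ therefore yields the epoch estimate
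\begin{equation}\label{eq:epoch}
\E P_s\le(1-\theta_{s-1})\,\E P_{s-1}+\frac{\theta_{s-1}}{m}\,\E\big[V_s(z^s_0,\lambda^s_0)-V_s(z^s_m,\lambda^s_m)\big].
\end{equation}
Both rates rest on \eqref{eq:epoch}. We state them in the original coordinates. The Supplementary Material contains all remaining proofs.

\subsection{Linear Convergence}
The following is Theorem~1 of \citet{liu17}, with the same factor $\rho$.

\begin{theorem}\label{thm:linear}
Let $f$ be $\mu$-strongly convex and $L_f$-smooth, and let $\sigma_{\min}(AA^\top)>0$ be the least eigenvalue of $AA^\top$. Then Algorithm 1 satisfies $\E P_T\le\rho^TP_0$, where
\[
\rho=1-\theta+\frac{\theta\|\theta G+\eta\beta A^\top A\|_2}{\eta m\mu}+\frac{L_f\theta}{\beta m\,\sigma_{\min}(AA^\top)} .
\]
In particular, the convergence is linear once $m$ is large enough that $\rho<1$.
\end{theorem}

\subsection{Convergence Rate of $\mathcal{O}(1/T^2)$}
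We adopt the boundedness assumption of \citet{liu17} in the form that their proof uses. The point $x^*$ and all $z^s_k$ lie in a set of diameter $D_{\mathcal Z}$, and $\lambda^*$ and all $\lambda^s_k$ lie in a set of diameter $D_\lambda$. Put
\[
\tau=\frac{1-\theta_0}{\theta_0^2}=\frac{(\alpha-1)\delta(b)}{(\alpha-1-\delta(b))^2}.
\]

\begin{theorem}\label{thm:main}
For every $T\ge1$, Algorithm 2 satisfies
\begin{align}
\E P_T&\le\frac{4\tau P_0}{(T+1)^2}+\frac{2L\alpha\|x^*-\tx^0\|^2_{G_1}}{m(T+1)^2}+\frac{\beta\big(\|A^\top A\|_2D_{\mathcal Z}^2+D_\lambda^2\big)}{m(T+1)},\label{eq:gap}\\
\|r_T\|&\le\frac{4\tau\|r_0\|}{(T+1)^2}+\frac{2D_\lambda}{m(T+1)}\qquad\text{on every sample path.}\label{eq:feas}
\end{align}
Consequently, for $0\le\zeta\le\beta D_\lambda$,
\begin{equation}\label{eq:main}
\E\big[P_T+\zeta\|r_T\|\big]\le\frac{4\tau\big(P_0+\zeta\|r_0\|\big)}{(T+1)^2}+\frac{2L\alpha\|x^*-\tx^0\|^2_{G_1}}{m(T+1)^2}+\frac{\beta\big(\|A^\top A\|_2D_{\mathcal Z}^2+3D_\lambda^2\big)}{m(T+1)}.
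\end{equation}
\end{theorem}

Theorem~2 of \citet{liu17} is \eqref{eq:main} with the larger numerator $2\beta(\|A^\top A\|_2D_{\mathcal Z}^2+4D_\lambda^2)$ in the last term.

\begin{remark}
The weight $\zeta$ is called $\gamma$ by \citet{liu17}, who impose $\zeta\le\beta D_\lambda$ at the end of their proof. Some such restriction is necessary. In one dimension, take $f_i(x)=x^2/2$, $h=0$, $A=1$, $B=-1$, $c=0$, $b=n$, $m=T=1$, $\tx^0=\ty^0=0$ and $\tl^0=1$. Then $y^1_1=1$ and $z^1_1=\lambda^1_1=0$. With $D_{\mathcal Z}=0$ and $D_\lambda=1$, their inequality reads $\zeta\le4\beta$. The separate bounds \eqref{eq:gap} and \eqref{eq:feas} can be combined with any nonnegative weight.
\end{remark}

\subsection{Connections to Related Work}
Three delicate steps of the original proof do not arise here. First, that proof takes expectations for a fixed dual vector and afterwards lets the vector depend on the random output. Such an exchange needs its own justification, as \citet{alacaoglu22} discuss for a related method. Our proof of \eqref{eq:feas} takes no expectation. Second, it telescopes $\|\cdot\|_G^2$ as if $G$ were the same in all epochs, whereas \eqref{eq:Gcond} accounts for the change. Third, its last simplification uses $T-1+1/\theta_0\le T+1$, which requires $\theta_0\ge1/2$. Theorem~\ref{thm:main} holds for every $\theta_0\in(0,1]$.

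\section{Conclusions}
We gave a self-contained proof of both convergence theorems for ASVRG-ADMM. In coordinates centered at the saddle point, two short inequalities combine into a single epoch estimate. Strong convexity turns this estimate into a contraction, and summation by parts turns it into the accelerated rate. Feasibility follows separately from the multiplier update.

\begin{thebibliography}{99}
\small
\bibitem[Alacaoglu et~al.(2022)]{alacaoglu22}
Alacaoglu, A.; Fercoq, O.; and Cevher, V. 2022. On the convergence of stochastic primal-dual hybrid gradient. \emph{SIAM J. Optim.} 32. arXiv:1911.00799.

\bibitem[Allen-Zhu(2017)]{allenzhu17}
Allen-Zhu, Z. 2017. Katyusha: The first direct acceleration of stochastic gradient methods. In \emph{STOC}.

\bibitem[Boyd et~al.(2011)]{boyd11}
Boyd, S.; Parikh, N.; Chu, E.; Peleato, B.; and Eckstein, J. 2011. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.} 3.

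\bibitem[Chen and Teboulle(1993)]{chen93}
Chen, G., and Teboulle, M. 1993. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.} 3.

\bibitem[Fang et~al.(2017)]{fang17}
Fang, C.; Cheng, F.; and Lin, Z. 2017. Faster and non-ergodic $O(1/K)$ stochastic alternating direction method of multipliers. In \emph{NIPS}. arXiv:1704.06793.

\bibitem[He and Yuan(2012)]{he12}
He, B., and Yuan, X. 2012. On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method. \emph{SIAM J. Numer. Anal.} 50.

\bibitem[Hien et~al.(2016)]{hien16}
Hien, L. T. K.; Lu, C.; Xu, H.; and Feng, J. 2016. Accelerated stochastic mirror descent algorithms for composite non-strongly convex optimization. arXiv:1605.06892.

\bibitem[Johnson and Zhang(2013)]{johnson13}
Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}.

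\bibitem[Kone\v{c}n\'y et~al.(2016)]{konecny16}
Kone\v{c}n\'y, J.; Liu, J.; Richt\'arik, P.; and Tak\'a\v{c}, M. 2016. Mini-batch semi-stochastic gradient descent in the proximal setting. \emph{IEEE J. Sel. Top. Signal Process.} 10.

\bibitem[Lessard et~al.(2016)]{lessard16}
Lessard, L.; Recht, B.; and Packard, A. 2016. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26.

\bibitem[Li and Lin(2019)]{li19}
Li, H., and Lin, Z. 2019. Accelerated alternating direction method of multipliers: An optimal $O(1/K)$ nonergodic analysis. \emph{J. Sci. Comput.} 79. arXiv:1608.06366.

\bibitem[Liu et~al.(2017)]{liu17}
Liu, Y.; Shang, F.; and Cheng, J. 2017. Accelerated variance reduced stochastic ADMM. In \emph{AAAI}. arXiv:1707.03190.

\bibitem[Liu et~al.(2021)]{liu21}
Liu, Y.; Shang, F.; Liu, H.; Kong, L.; Jiao, L.; and Lin, Z. 2021. Accelerated variance reduction stochastic ADMM for large-scale machine learning. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 43.

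\bibitem[Nedi\'c and Ozdaglar(2009)]{nedic09}
Nedi\'c, A., and Ozdaglar, A. 2009. Approximate primal solutions and rate analysis for dual subgradient methods. \emph{SIAM J. Optim.} 19.

\bibitem[Nesterov(2004)]{nesterov04}
Nesterov, Y. 2004. \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[Ouyang et~al.(2013)]{ouyang13}
Ouyang, H.; He, N.; Tran, L.; and Gray, A. 2013. Stochastic alternating direction method of multipliers. In \emph{ICML}.

\bibitem[Ouyang et~al.(2015)]{ouyang15}
Ouyang, Y.; Chen, Y.; Lan, G.; and Pasiliao, E. 2015. An accelerated linearized alternating direction method of multipliers. \emph{SIAM J. Imaging Sci.} 8. Lemma numbering as in arXiv:1401.6607.

\bibitem[Tseng(2010)]{tseng10}
Tseng, P. 2010. Approximation accuracy, gradient methods, and error bound for structured convex optimization. \emph{Math. Program.} 125.

\bibitem[Zhang et~al.(2016)]{zhang16}
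Zhang, C.; Shen, Z.; Qian, H.; Zhou, T.; Zhou, J.; and Zhou, J. 2016. Accelerated stochastic ADMM with variance reduction. arXiv:1611.04074.

\bibitem[Zheng and Kwok(2016)]{zheng16}
Zheng, S., and Kwok, J. T. 2016. Fast-and-light stochastic ADMM. In \emph{IJCAI}. Extended version: arXiv:1604.07070.

\bibitem[Zhou et~al.(2018)]{zhou18}
Zhou, K.; Shang, F.; and Cheng, J. 2018. A simple stochastic variance reduced algorithm with fast convergence rates. In \emph{ICML}. arXiv:1806.11027.
\end{thebibliography}

\newpage
\section{Supplementary Material}
We prove Property~\ref{prop:center} first and assume \eqref{eq:center} from then on. We will twice use the standard fact \citep[cf.][]{nesterov04} that a nonnegative $M$-smooth function $\psi$ satisfies
\begin{equation}\label{eq:self}
\|\nabla\psi(u)\|^2\le2M\psi(u).
\end{equation}
Indeed, $0\le\psi\big(u-\nabla\psi(u)/M\big)\le\psi(u)-\|\nabla\psi(u)\|^2/(2M)$.

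\section{Proof of Property 1}
Write $(x,z,y,\lambda)=(x^*+\hat x,\ x^*+\hat z,\ y^*+\hat y,\ \lambda^*+\hat\lambda)$ and
\[
\hat f_i(\hat x)=f_i(x)-f(x^*)-\ip{\nabla f(x^*)}{\hat x},\qquad
\hat h(\hat y)=h(y)-h(y^*)-\ip{h'(y^*)}{\hat y}.
\]
Subtracting an affine function changes no smoothness or convexity constant. The functions $\hat f=\frac1n\sum_i\hat f_i$ and $\hat h$ are nonnegative, vanish at $0$, and add up to $P$. The estimator \eqref{eq:g} becomes $\hat g=g-\nabla f(x^*)$. By \eqref{eq:kkt}, we have $Az+By-c=A\hat z+B\hat y$ and
\[
\ip{g}{z}+h(y)+\frac\beta2\|Az+By-c+\lambda\|^2=\ip{\hat g}{\hat z}+\hat h(\hat y)+\frac\beta2\|A\hat z+B\hat y+\hat\lambda\|^2+C,
\]
where $C$ does not depend on $(z,y)$. So \eqref{eq:y} and \eqref{eq:z} keep their form, with $c=0$, and so do \eqref{eq:xl} and \eqref{eq:out}. If $A$ has full row rank, then $(A^\top)^\dagger A^\top=I$. Hence $\lambda^*=-\frac1\beta(A^\top)^\dagger\nabla f(x^*)$ by \eqref{eq:kkt}, and \eqref{eq:restart} keeps its form too. \qed

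\section{Proof of Lemma 1}
The objective $Q$ of \eqref{eq:z} is a quadratic with Hessian $H_s$ and minimizer $z^+$, so $Q(z^+)+\frac12\|z^+\|^2_{H_s}=Q(0)$. Its penalty term at $z^+$ equals $\frac\beta2\|\lambda^+\|^2$, so this identity reads
\[
\ip{g}{z^+}+\frac{\theta}{2\eta}\|z^+-z\|^2_{G_s}+V_s(z^+,\lambda^+)=\frac{\theta}{2\eta}\|z\|^2_{G_s}+\frac\beta2\|\lambda+By^+\|^2 .
\]
By \eqref{eq:y}, $-\beta B^\top(Az+By^++\lambda)$ is a subgradient of $h$ at $y^+$. Since $h(0)=0$,
\[
h(y^+)\le-\beta\ip{Az+By^++\lambda}{By^+}=\frac\beta2\Big(\|Az\|^2+\|\lambda\|^2-\|Az+By^+\|^2-\|\lambda+By^+\|^2\Big).
\]
Add the two displays. The terms $\|\lambda+By^+\|^2$ cancel, and the right side is at most $V_s(z,\lambda)$. The lemma follows because $G_s\succeq I$. \qed

\section{Proof of Lemma 2}
Let $\ell(u)=f(x)+\ip{\nabla f(x)}{u-x}$ be the tangent of $f$ at $x$, let $\ell_i$ be that of $f_i$, and put $e=\nabla f(x)-g$.

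We first bound the variance. Let $a_i=\nabla f_i(\tx)-\nabla f_i(x)$, with mean $\bar a$. Then $e=\frac1b\sum_{i\in I_k}(a_i-\bar a)$, so $\E_ke=0$. One index lies in $I_k$ with probability $\frac bn$, and two distinct indices do with probability $\frac{b(b-1)}{n(n-1)}$. Since $\sum_{i\ne j}\ip{a_i-\bar a}{a_j-\bar a}=-\sum_i\|a_i-\bar a\|^2$,
\begin{equation}\label{eq:var}
\E_k\|e\|^2=\frac1{b^2}\Big(\frac bn-\frac{b(b-1)}{n(n-1)}\Big)\sum_i\|a_i-\bar a\|^2
\le\frac{\delta(b)}n\sum_i\|a_i\|^2\le2L\delta(b)\big(f(\tx)-\ell(\tx)\big).
\end{equation}
The last step is \eqref{eq:self} for $\psi=f_i-\ell_i$ at $u=\tx$.

Next, $x^+=(1-\theta)\tx+\theta z^+$ and $x^+-x=\theta(z^+-z)$. Also $\ell(z^+)=\ell(0)+\ip{g+e}{z^+}$ and $\ell(0)\le f(0)=0$. Hence the smoothness bound $f(x^+)\le\ell(x^+)+\frac L2\|x^+-x\|^2$ gives
\[
f(x^+)\le(1-\theta)\ell(\tx)+\theta\ip{g}{z^+}+\theta\ip{e}{z^+}+\frac{L\theta^2}2\|z^+-z\|^2 .
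\]
As $z$ does not depend on $I_k$, Young's inequality yields
\[
\theta\,\E_k\ip{e}{z^+}=\theta\,\E_k\ip{e}{z^+-z}\le\frac{\E_k\|e\|^2}{2L(\alpha-1)}+\frac{L(\alpha-1)\theta^2}2\,\E_k\|z^+-z\|^2 .
\]
By \eqref{eq:var} and \eqref{eq:param}, the first term on the right is at most $(1-\theta)(f(\tx)-\ell(\tx))$. Substitute this into the expectation of the preceding display and use $L\alpha=1/\eta$. \qed

\section{Proof of Theorem 1}
Let $\tx=\tx^{s-1}$. Strong convexity gives $\|\tx\|^2\le2f(\tx)/\mu$, and \eqref{eq:self} gives $\|\nabla f(\tx)\|^2\le2L_ff(\tx)$. Moreover, $\|(A^\top)^\dagger\|_2^2=1/\sigma_{\min}(AA^\top)$ and $f(\tx)\le P_{s-1}$. Thus the restart \eqref{eq:restart} satisfies
\[
V_s(z^s_0,\lambda^s_0)\le\Big(\frac{\|\theta G+\eta\beta A^\top A\|_2}{\eta\mu}+\frac{L_f}{\beta\,\sigma_{\min}(AA^\top)}\Big)P_{s-1}.
\]
Since $V_s\ge0$, \eqref{eq:epoch} gives $\E P_s\le\rho\,\E P_{s-1}$ for every $s$. \qed

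\section{Proof of Theorem 2}
Put $t_s=1/\theta_{s-1}$ for $s\ge1$, and $t_0=\sqrt\tau$. By \eqref{eq:theta}, $t_s^2(1-\theta_{s-1})=t_s^2-t_s=t_{s-1}^2$ for all $s\ge1$. Hence $t_s=\frac12+(t_{s-1}^2+\frac14)^{1/2}\ge t_{s-1}+\frac12$. As $t_1\ge1$, we get $t_T\ge(T+1)/2$.

\medskip\noindent\emph{The gap.}
Let $w^s=(\tz^s,\tl^s)$. Multiply \eqref{eq:epoch} by $t_s^2$, sum over $s=1,\dots,T$, and drop the term $-t_TV_T(w^T)\le0$:
\[
t_T^2\,\E P_T\le\tau P_0+\frac1m\,\E\Big[t_1V_1(w^0)+\sum_{s=1}^{T-1}\big(t_{s+1}V_{s+1}(w^s)-t_sV_s(w^s)\big)\Big].
\]
Since $t_sH_s=G_s/\eta+\beta t_sA^\top A$, condition \eqref{eq:Gcond} says that $t_{s+1}H_{s+1}-t_sH_s\preceq\beta(t_{s+1}-t_s)\|A^\top A\|_2I$. We also have $\|\tz^s\|\le D_{\mathcal Z}$ and $\|\tl^s\|\le D_\lambda$. With $K=\frac\beta2(\|A^\top A\|_2D_{\mathcal Z}^2+D_\lambda^2)$, it follows that
\[
t_1V_1(w^0)\le\frac{\|\tx^0\|^2_{G_1}}{2\eta}+t_1K,\qquad
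t_{s+1}V_{s+1}(w^s)-t_sV_s(w^s)\le(t_{s+1}-t_s)K .
\]
The multiples of $K$ add up to $t_TK$. Therefore
\[
\E P_T\le\frac{\tau P_0}{t_T^2}+\frac{L\alpha\|\tx^0\|^2_{G_1}}{2m\,t_T^2}+\frac{K}{m\,t_T},
\]
which gives \eqref{eq:gap}.

\medskip\noindent\emph{The residual.}
By \eqref{eq:out} and the multiplier update in \eqref{eq:xl},
\[
r_s=(1-\theta_{s-1})\,r_{s-1}+\frac{\theta_{s-1}}m\big(\tl^s-\tl^{s-1}\big).
\]
Multiplying by $t_s^2$ and summing as before gives the exact formula
\[
r_T=\frac{\tau\,r_0}{t_T^2}+\frac{\tl^T-\bar\lambda}{m\,t_T},\qquad\text{where}\quad
\bar\lambda=\frac1{t_T}\Big(t_1\tl^0+\sum_{s=1}^{T-1}(t_{s+1}-t_s)\tl^s\Big).
\]
The vector $\bar\lambda$ is a convex combination of $\tl^0,\dots,\tl^{T-1}$, so $\|\tl^T-\bar\lambda\|\le D_\lambda$. This gives \eqref{eq:feas}.

Finally, add $\zeta$ times the expectation of \eqref{eq:feas} to \eqref{eq:gap} and use $2\zeta D_\lambda\le2\beta D_\lambda^2$ to obtain \eqref{eq:main}. \qed

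\end{document}
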